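# Spatially Recursive Variance Reduction: Optimal Gradient and Data Complexity for Non-Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Xu and Gu proved that recursive variance reduction samples a smooth, dissipative finite-sum density to 2-Wasserstein error $\epsilon$ with $\widetilde O((n+\epsilon^{-2}n^{1/2}\mu_*^{-3/2})\wedge\epsilon^{-4}\mu_*^{-2})$ gradient evaluations, where $\mu_*$ is a spectral gap. We weaken their smoothness condition to a $p$-th moment condition, for any $p>1$, and find the optimal complexity up to logarithms and polynomial factors in the dimension and the dissipativity offset. It is the *sum* of a mixing cost and an accuracy cost. Under mean-square smoothness, for example, it is of order $\mu_*^{-1}+(n^{1/2}\wedge\epsilon^{-1}\mu_*^{-1/2})$. Our algorithm runs the variance-reduction recursion over spatial scales instead of time. It also reads a near-optimal number of distinct data points. Under the original assumptions, this number depends only logarithmically on $\epsilon$ and the spectral gap.

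## 1 Introduction

A basic task in Bayesian learning is to sample from a density
$$\pi\propto e^{-f},\qquad f=n^{-1}\textstyle\sum_{i=1}^n f_i,\tag{1.1}$$
on $\mathbb R^d$, where $f_i$ comes from the $i$-th data point. Many samplers discretize the underdamped Langevin dynamics
$$dV_t=-\gamma V_t\,dt-u\nabla f(X_t)\,dt+\sqrt{2\gamma u}\,dB_t,\qquad dX_t=V_t\,dt,\tag{1.2}$$
and estimate $\nabla f$ by subsampling. Their *gradient complexity* is the number of evaluations of some $\nabla f_i$. We also consider the *data complexity*, which is the number of distinct indices $i$ ever queried.

The SRVR-HMC algorithm of Zou, Xu and Gu [1] combines (1.2) with the recursive estimator of [7, 8]. If each $f_i$ is smooth and $f$ is dissipative, their main theorem gives gradient complexity of order
$$(n+\epsilon^{-2}n^{1/2}\mu_*^{-3/2})\wedge\epsilon^{-4}\mu_*^{-2}.\tag{1.3}$$
The mixing rate $\mu_*$ of (1.2) can be exponentially small in $d$. Chen, Chewi, Daskalakis and Rakhlin [2] have since obtained a cost linear in the inverse gap and polylogarithmic in $1/\epsilon$, provided the gradient noise has light tails. With only a variance bound, their cost is quadratic in the inverse gap and polynomial in the accuracy. These methods all use full passes or fresh data throughout the run, so slow mixing makes them read much or all of the dataset.

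We show that the accuracy need not be paid for along the trajectory. The mixing phase can run on a fixed surrogate of $f$ with error at most one, and a rejection step at the end corrects this error.

### 1.1 Our contributions

We assume only that the $p$-th moment over $i$ of $\|\nabla f_i(x)-\nabla f_i(y)\|$ is at most $M\|x-y\|$, and that of $\|\nabla f_i(0)\|$ is at most $G$. The case $p=\infty$ is the setting of [1], and $p=2$ is mean-square smoothness. Normalize the dissipativity slope to one, and let $\lambda\le1$ be a lower bound on the Poincaré gap of $\pi$. Put
$$s=p\wedge2,\qquad S=M+G,\qquad \delta=\epsilon^2\vee\epsilon\sqrt\lambda,$$
$$\Phi=M\big(n^{1/s}\wedge M^{1/(s-1)}\big),\qquad \Psi=n\wedge\Big[S^2+S\big(n^{1/p}\wedge(S/\delta)^{1/(p-1)}\big)\Big].\tag{1.4}$$

- We give a sampler with gradient complexity $\widetilde O(\Phi/\lambda+\Psi)$ for every $p\in(1,\infty]$. Apart from logarithms, neither $\epsilon$ nor $G$ enters the mixing term.
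- Its data complexity is $\widetilde O(\Psi)$. Under the assumptions of [1] this is $\widetilde O(n\wedge S^2)$, which stays polynomial in $d$ even when the gap is exponentially small. For $p=2$ it is at most $\widetilde O(S\sqrt n)$ at every accuracy.
- We prove matching lower bounds on both complexities, jointly in $n,M,G,\lambda,\epsilon$, for all randomized algorithms.
- We bound $\lambda^{-1}$ in terms of $\mu_*^{-1}$, so the results compare directly with (1.3).

### 1.2 Additional related work

The closest upper bounds are in [2]. Under a log-Sobolev inequality with constant $\alpha$, noise of light-tailed size $\sigma$ costs $\widetilde O((M\sqrt d+\sigma^2)/\alpha)$ queries. Individually smooth sums cost $\widetilde O(n+M\alpha^{-1}(\sqrt{nd}+n^{2/3}d^{1/3}))$, and [2] removes the last term by invoking the strongly log-concave result of [10].

Thus, for $p=\infty$, linear dependence on the gap with polylogarithmic dependence on $\epsilon$ is already known. Our gains in that case are the additive dependence on $G$, the data complexity, and joint optimality. For finite $p$ we also improve the exponents of the gap, the accuracy and $n$. Our polynomial factor in $d$ is larger than that of [2], and we do not optimize it.

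**Table 1.** Gradient complexity for $\mathcal W_2$ error $\epsilon$, omitting logarithms and polynomial factors in $d$, $M$ and the dissipativity constants. The first row also omits $G$. Results of [2] are transcribed from total variation, with noise size $S$.

| Method | $p$ | Gradient complexity |
|---|---|---|
| SRVR-HMC [1] | $\infty$ | $(n+\epsilon^{-2}n^{1/2}\mu_*^{-3/2})\wedge\epsilon^{-4}\mu_*^{-2}$ |
| SARAH-LD [4] | $\infty$ | $n\lambda^{-2}+n^{1/2}\epsilon^{-2}\lambda^{-3}$ |
| Proximal sampler [2] | $\infty$ | $S^2\lambda^{-1}\wedge(n+\lambda^{-1})$ |
| **Theorems 3.3 and 3.5** | $\infty$ | $\lambda^{-1}+(n\wedge S^2)$ |
| Proximal sampler [2] | $2$ | $S^2\epsilon^{-2}\lambda^{-2}\wedge n\lambda^{-1}$ |
| **Theorems 3.3 and 3.5** | $2$ | $\lambda^{-1}+(n\wedge Sn^{1/2}\wedge S^2\delta^{-1})$ |

For strongly log-concave targets in fixed dimension, Ou and Wang [5] obtain an optimal additive bound from a rough proposal and a Poisson correction along a ray. We use the same two-stage structure. Surrogate-based MCMC is studied in [11], and limits on data access in [17].

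Our lower bounds build on the hidden angular wells of Zhou and Suzuki [6], who treat exact gradients, and on the rare informative replies of [2, 5]. Spreading a weak signal over many components has a counterpart in optimization [16].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|v_i\|_{L^p}=(n^{-1}\sum_i\|v_i\|^p)^{1/p}$, with the maximum for $p=\infty$ and $1/\infty=0$. Projection onto $[-\tau,\tau]$ is $\mathrm{clip}_\tau$. The constants $C,c>0$ are universal unless stated otherwise. With $b$ from Assumption 3.2, set
$$D=d+b,\qquad \Xi=D\log\frac{3DS}{\lambda\epsilon}.$$
In our results, $\lesssim$ and $\widetilde O$ hide a factor $(C\Xi)^C$, where $C$ depends only on $s$.

## 2 The proposed algorithm

Choose a large constant $C_1$, then a large constant $C_2$, and set
$$R=C_1\sqrt\Xi,\quad a=\frac1{4MdR},\quad r_k=2^{1-k}R\sqrt d,\quad H=\min\{k:Mr_k^2\le1\},$$
$$\beta_0=\frac1{4(H+1)(d+1)},\quad \beta_1=\frac{\delta}{200D},\quad \zeta=(\beta_1/r_0)^4,$$
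$$L=C_2\Xi/\beta_0,\quad K=\lceil C_2d\,\Xi/(\lambda a^2)\rceil,\quad I=\lceil e^6\log(1/\zeta)\rceil.$$
The Markov chain lives on $\Omega=a\mathbb Z^d\cap[-R,R]^d$.

**Designs.** We need to estimate means of functions $\xi(i,t)$ over $[n]\times[0,1]$. Given $A,A'\ge1$ and $\beta\in(0,1)$, let $\tau=A(n^{1/p}\wedge(A/\beta)^{1/(p-1)})$. An *$(A,A',\beta)$-design* is the following random list of pairs $(i,t)$, with an associated estimate $\widehat{\mathbb E}\xi$.

- If $A^2+\tau\le n$, draw $\lceil2L^2(A^2+\tau)\rceil$ independent uniform pairs and average $\mathrm{clip}_\tau\xi$.
- Otherwise, cut $[0,1]$ into $J=\lceil2LA'n^{1/s-1}\rceil$ equal intervals. For each $i$ and each interval, draw an independent uniform $t$ in that interval. Average $\xi$ over these $nJ$ pairs.

Vectors are estimated coordinatewise.

**Anchors.** For $k\ge1$, let $w_k=2r_k/\sqrt d$. Consider the $d+1$ cubic grids with vertex sets $w_k(\mathbb Z^d+j\mathbf 1/(d+1))$, $0\le j\le d$. Given $z$, take the first grid in which $z$ is at distance at least $w_k/(2d+2)$ from the boundary of its cube. Such a grid exists because each coordinate rules out at most one. Let $y_k(z)$ be the center of that cube, and let $y_0=0$. Then $\|z-y_k(z)\|\le r_k$ on $\Omega$. Rounding with shifted grids is a known device [12, 13].

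**The surrogate.** Let $\widehat{\mathbb E}_0$ use an $(Sr_0,1,\beta_0)$-design. For $1\le k\le H$, let $\widehat{\mathbb E}_k$ use a $(9Mr_k^2,9Mr_k^2,\beta_0)$-design. Each design is drawn *once* and reused at every location. With $\Delta_k=y_k-y_{k-1}$, define
$$
\begin{aligned}
g_0&=r_0^{-1}\widehat{\mathbb E}_0[r_0\nabla f_i(0)],\\
g_k&=r_k^{-1}\widehat{\mathbb E}_k\big[r_k(\nabla f_i(y_k)-\nabla f_i(y_{k-1}))\big],\\
e_k&=\widehat{\mathbb E}_k\big[\langle\nabla f_i(y_{k-1}+t\Delta_k)-\nabla f_i(y_{k-1}),\Delta_k\rangle\big],\\
\hat f(z)&=\langle g_0,z\rangle+\textstyle\sum_{k=1}^H\big(e_k+\langle g_k,z-y_k\rangle\big).
\end{aligned}\tag{2.1}
$$
The sum $g_0+\dots+g_k$ is a recursive gradient estimator as in [7, 8], with nested batch sizes as in [9]. Its anchors depend only on $z$, so $\hat f$ is a fixed function and its error cannot accumulate over time. We compute $(g_k,e_k)$ when the pair $(y_{k-1},y_k)$ is first needed, and then store it.

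**Algorithm 1: Spatially recursive variance-reduced Monte Carlo**

1. Draw the designs for levels $0,\dots,H$.
2. Repeat the following at most $I$ times.
   - (a) Starting from $Z_0=0$, take $K$ steps. At each step, stay put with probability $1/2$. Otherwise pick a uniform lattice neighbor $z'$ of the current point $z$. If $z'\in\Omega$, move there with probability $1\wedge e^{\hat f(z)-\hat f(z')}$.
   - (b) Draw $X$ uniformly from $Z_K+[-a/2,a/2)^d$, and draw $P\sim\mathrm{Poisson}(6)$.
   - (c) For $j=1,\dots,P$, use a fresh $(Sr_0^2,Mr_0^2,\beta_1)$-design to form
$$W_j=\mathrm{clip}_3\big(\hat f(Z_K)-\widehat{\mathbb E}\langle\nabla f_i(tX),X\rangle\big).$$
   - (d) With probability $\prod_{j\le P}(3+W_j)/6$, output $X$ and stop.
3. Output $0$ if no round accepts. Also stop with output $0$ if the Poisson counts sum to more than $12I$, or if the gradient budget of Theorem 3.3 would be exceeded.

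Step (a) is the classical lattice Metropolis walk [15]. Steps (b)–(d) are first-order rejection sampling [3].

## 3 Main theory

We use two assumptions.

**Assumption 3.1** ($L^p$ smoothness). For some $p\in(1,\infty]$ and all $x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|_{L^p}\le M\|x-y\|,\qquad \|\nabla f_i(0)\|_{L^p}\le G.$$

**Assumption 3.2** (Dissipativeness). For all $x$, $\langle\nabla f(x),x\rangle\ge m\|x\|^2-b$, where $m,b>0$.

The Poincaré gap $\lambda_*$ is the largest constant with $\lambda_*\mathrm{Var}_\pi\varphi\le\int\|\nabla\varphi\|^2d\pi$ for all $\varphi$. We take $f(0)=0$ and rescale space so that $m=1$, which forces $M\ge1$. For general $m$, replace $(M,G,\lambda,\epsilon,u)$ by $(M/m,G/\sqrt m,\lambda/m,\epsilon\sqrt m,um)$.

### 3.1 Convergence analysis of the proposed algorithm

**Theorem 3.3.** Let Assumptions 3.1 and 3.2 hold, $0<\lambda\le\lambda_*\wedge1$ and $\epsilon\in(0,1)$. The output $X$ of Algorithm 1 satisfies $\mathcal W_2(\mathrm{Law}(X),\pi)\le\epsilon$. With $\Phi,\Psi$ as in (1.4), every run uses
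$$\widetilde O(\Phi/\lambda+\Psi)\ \text{ gradient evaluations}\qquad\text{and}\qquad\widetilde O(\Psi)\ \text{ distinct components.}$$

**Remark 3.4.** The mixing term is the same for all $p\ge2$. Passing from individual to mean-square smoothness therefore changes only the additive term.

### 3.2 Matching lower bounds

**Theorem 3.5.** For each $p\in(1,\infty]$ there is a constant $C$ with the following property. Let $n\ge1$, $M\ge4$, $G\ge0$, $0<\epsilon\le1/C$ and $\lambda\in(0,1)$. Set $d=16+\lceil\log_2(M/\lambda)\rceil$ and $b=d^C$, and suppose $\lambda\le d^{-C}$. Consider any randomized algorithm with $\mathcal W_2$ error at most $\epsilon$ on all instances satisfying Assumptions 3.1 and 3.2 and $\lambda_*\ge\lambda$. In the worst case:

1. it evaluates at least $d^{-C}\Phi/\lambda$ gradients;
2. it reads at least $\Psi/C$ distinct components.

The condition on $\lambda$ only asks that $1/\lambda$ exceed a fixed power of $\log M$. Since $d$ and $b$ are polylogarithmic here, Theorems 3.3 and 3.5 agree on this class up to polylogarithmic factors.

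### 3.3 Implication in terms of the underdamped spectral gap

Let $\bar\pi$ be the stationary law of (1.2), and let $\nu_t^{x,v}$ be the law of $X_t$ started from $(x,v)$. The contraction theorem of [18], as stated in [1, Lemma B.7 and (B.17)], gives
$$\int\mathcal W_2^2(\nu_t^{x,v},\pi)\,d\bar\pi(x,v)\le\Gamma^2e^{-2\mu_*t}\qquad(t\ge0),\tag{3.1}$$
with a prefactor $\Gamma$ of the same form as $\Gamma_0$ in [1].

**Proposition 3.6.** Under Assumptions 3.1 and 3.2, any pair $(\Gamma,\mu_*)$ satisfying (3.1) obeys
$$\lambda_*^{-1}\le1\vee\frac{Cu}{\gamma\mu_*}\big(MD+\log(1+\Gamma)\big).$$

Taking $\lambda^{-1}$ equal to the right side in Theorem 3.3 gives the following.

**Corollary 3.7.** Let $\mu_*\le1$. Omit logarithms and polynomial factors in $d,b,M,G,u/\gamma$, as in (1.3). Then Algorithm 1 has gradient complexity
$$\mu_*^{-1}+\Big(n^{1/p}\wedge(\epsilon^2\vee\epsilon\mu_*^{1/2})^{-1/(p-1)}\Big),$$
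and the second summand bounds its data complexity. Under the assumptions of [1], that summand equals one.

## 4 Conclusions

For dissipative finite sums, mixing and accuracy have separate costs, and only the accuracy cost governs how much data must be read. Recursion over spatial scales attains both costs under any moment condition of order $p>1$. The best polynomial dependence on $d+b$ remains open, and we make no claim about practical performance.

## A Proof of main theory

### A.1 Proof of Theorem 3.3

We use five lemmas, proved in Appendix B. Put $\mathcal X=\Omega+[-a/2,a/2)^d$ and
$$U=e^3a^{-d}\int e^{-f},\qquad \omega=\int_{\|x\|\ge R/2}(1+\|x\|^2)\,d\pi,\qquad T=\frac{C_0d}{\lambda a^2}.$$
Here $C_0\ge1$ is a universal constant fixed in Section B.4, independently of $C_1$ and $C_2$.

**Lemma A.1.** Suppose $\|\xi(i,t)\|_{L^p}\le A$ and $\|\xi(i,t)-\xi(i,t')\|_{L^p}\le A'|t-t'|$ for all $t,t'$. The estimate from an $(A,A',\beta)$-design has bias at most $\beta$. It deviates from its expectation by more than $x$ with probability at most $6e^{-Lx}$. The design contains $\lesssim n\wedge(A^2+\tau)$ distinct indices, and its number of pairs is
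$$\lesssim\big[n\wedge(A^2+\tau)\big]+A'\big(n^{1/s}\wedge A'^{1/(s-1)}\big).$$

**Lemma A.2.** We have $\int\|x\|^2d\pi\le D$. If $\|x\|,\|y\|\le r_0$ and $\|x-y\|_\infty\le a$, then $|f(x)-f(y)|\le1$. The logarithms of $U,T,|\Omega|,1/\zeta$ are at most $C\Xi$, and $TU^2\omega\le\zeta^2$.

**Lemma A.3.** With probability at least $1-\zeta$, $\max_\Omega|\hat f-f|\le1$.

Call $\hat f$ *good* in this case, and let $\hat\pi\propto e^{-\hat f}$ on $\Omega$.

**Lemma A.4.** For good $\hat f$, the law of $Z_K$ is within $\zeta$ of $\hat\pi$ in total variation.

**Lemma A.5.** For good $\hat f$, with probability at least $1-\zeta$, one walk needs $\lesssim1/(\lambda r_k^2)$ distinct pairs $(y_{k-1},y_k)$, simultaneously for all $1\le k\le H$.

*Proof of Theorem 3.3.* **Cost.** At level $k\ge1$ we have $A=A'=9Mr_k^2\lesssim M$ and $A^2+\tau\lesssim A^{s/(s-1)}$. A minimum is at most any weighted geometric mean, so $n\wedge A^{s/(s-1)}\le An^{1/s}$. Lemma A.1 therefore bounds the size of the design by $\widetilde O(r_k^2\Phi)$.

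Each pair in the design costs three gradients. By Lemma A.5, each level costs $\widetilde O(\Phi/\lambda)$ per walk, and $H,I\lesssim1$. Level zero and each of the at most $12I$ correction designs cost $\widetilde O(\Psi+\Phi)$. The sum of these bounds defines the budget. Every design has $A\lesssim S$ and $\delta\lesssim\beta$, so it contains $\widetilde O(\Psi)$ distinct indices.

**Accuracy of an ideal run.** Fix a good $\hat f$. Suppose first that $Z_K\sim\hat\pi$ exactly and that rounds continue until acceptance. We have $|\hat f(Z_K)-f(X)|\le2$, and the mean of $\langle\nabla f_i(tX),X\rangle$ over $(i,t)$ is $f(X)$. By Lemma A.1, clipping at $3$ changes the expectation in step (c) by at most $\int_{1/2}^\infty6e^{-Lx}dx\le\beta_1$. Hence
$$\mathbb E[W_j\mid X]=\hat f(Z_K)-f(X)+\iota(X),\qquad|\iota|\le2\beta_1.$$
The Poisson generating function gives acceptance probability $\exp(\mathbb E[W_j\mid X]-3)\ge e^{-6}$. The accepted point thus has law $\nu\propto\mathbf 1_{\mathcal X}e^{-f+\iota}$. Since $\pi(\mathcal X^c)\le\omega\le\beta_1^2$, we get $|d\nu/d\pi-1|\le5\beta_1$ on $\mathcal X$.

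We apply two transport inequalities. By [20, Theorem 6.15],
$$\mathcal W_2^2(\nu,\pi)\le2\int\|x\|^2d|\nu-\pi|\le12\beta_1D.$$
By [19, Theorem 1] and the Poincaré inequality,
$$\mathcal W_2^2(\nu,\pi)\le4\|\nu-\pi\|_{\dot H^{-1}(\pi)}^2\le4\chi^2(\nu\|\pi)/\lambda\le104\beta_1^2/\lambda.$$
Use the first when $\delta=\epsilon^2$ and the second otherwise. In both cases $\mathcal W_2(\nu,\pi)\le\epsilon/2$. By convexity of $\mathcal W_2^2$, this survives averaging over good $\hat f$.

**The actual run.** Couple it with the ideal run. The outputs differ only if one of the following occurs:

- the surrogate is bad;
- Lemma A.5, or the coupling from Lemma A.4, fails in some round;
- all $I$ ideal rounds reject;
- a $\mathrm{Poisson}(6I)$ variable exceeds $12I$.

Their total probability is at most $(2I+3)\zeta\le1000\sqrt\zeta$. Both outputs lie in the ball of radius $r_0$, so their mean squared distance is at most $4000\beta_1^2\le\epsilon^2/10$. The triangle inequality finishes the proof. ∎

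### A.2 Proof of Theorem 3.5

**Lemma A.6.** Let $1\le N\le n$. In each case below there are $v^0,v^1\in\mathbb R^n$, with means $0$ and $1$, whose laws under $j$ draws without replacement are at total variation distance $\mathrm{TV}_j$, such that:

- (a) both vectors have $L^p$ norm at most $N^{1-1/p}$, and $\mathrm{TV}_j\le2j/N$;
- (b) both have $L^\infty$ norm at most $2\sqrt N$, and $\mathrm{TV}_j\le5\sqrt{j/N}$.

Adaptively reading new entries of a uniformly permuted vector amounts to drawing without replacement.

We also use three standard facts about Poincaré constants. For a log-concave law on $\mathbb R$, the constant is at most $12$ times the variance [23]. For a product, it is the maximum over the factors. A perturbation of the potential with oscillation $E$ multiplies it by at most $e^E$ [21].

Let $\rho=d^{C_3}$, with $C_3$ large.

**Part 1: the instances.** Set
$$N=n\wedge M^{s/(s-1)},\qquad q=\big\lceil16(M/N^{1-1/s})^{1/2}\big\rceil,\qquad f_0(x)=\textstyle\sum_j(|x_j|-\rho)_+^2.$$
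Let $B=[-\rho,\rho]^{d-1}\times[\rho-\rho/d,\rho]$. For $x_d>0$ define
$$\Theta(x)=(\rho x_1/x_d,\dots,\rho x_{d-1}/x_d,x_d),$$
and let $F=\Theta^{-1}(B)\subset[-\rho,\rho]^d$. On these sets, $\Theta^{-1}$ has Jacobian determinant in $[1/e,1]$, $\|D\Theta^{\pm1}\|\le C\sqrt d$, and $\|D^2\Theta\|\le C\sqrt d/\rho$.

Fix an integer $0\le h\le\log_2(1/\lambda)$. Cut each of the first two sides of $B$ into $q$ equal parts, and halve the next $h$ sides. This gives $J=q^22^h$ cells $B_\alpha$, with convex preimages $F_\alpha$.

On $[0,1]$, let $\chi(t)=3v^2-2v^3$, where $v=1\wedge4d\min(t,1-t)$. Let $\chi_\alpha$ be the product of copies of $\chi$ rescaled to the sides of $B_\alpha$. It is log-concave, and equals one on a *core* box holding at least half the volume of $B_\alpha$. Put $\psi_\alpha=\chi_\alpha\circ\Theta$ on $F_\alpha$, and zero elsewhere. The chain rule gives
$$\mathrm{Lip}(\nabla\psi_\alpha)\le d^Cq^2/\rho^2,\qquad|\langle\nabla\psi_\alpha(x),x\rangle|\le6d^2.\tag{A.1}$$
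The second bound holds because only the last coordinate of $\Theta$ varies along rays from the origin.

Take $v^0,v^1$ from Lemma A.6(a) if $p\le2$, and from (b) otherwise. Let $E=\log(2200dJ)\le Cd$ and
$$f_i=f_0-E\textstyle\sum_\alpha v_{i\alpha}\psi_\alpha.$$
In the *null experiment*, the columns $v_{\cdot\alpha}$ are independent uniform permutations of $v^0$. In *experiment $\alpha$*, column $\alpha$ is a permutation of $v^1$ instead, so $f=f_0-E\psi_\alpha$.

Split any segment at the cell boundaries. Only one column is active on each piece, so (A.1) gives $L^p$ smoothness at most
$$2+2N^{1-1/s}Ed^Cq^2/\rho^2\le M$$
for large $C_3$. Also $\nabla f_i(0)=0$. Since $\langle\nabla f_0(x),x\rangle\ge\|x\|^2-d\rho^2$, Assumption 3.2 holds with offset $d\rho^2+6d^2E\le d^C$.

**Lemma A.7.** In experiment $\alpha$, $\pi(F_\alpha)\ge0.99$ and $\lambda_*^{-1}\le d^{C_4}2^h$ for a constant $C_4$.

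Choose the largest $h$ with $d^{C_4}2^h\le1/\lambda$. All instances in experiment $\alpha$ are then admissible.

**Part 1: the query bound.** Suppose the algorithm makes at most $Q$ queries. Let $\mathcal A_\alpha$ be the event that its output is within distance one of $F_\alpha$. Since $\epsilon\le0.1$, Markov's inequality gives $\mathbb P_\alpha(\mathcal A_\alpha)\ge0.98$.

On $F$ we have $|x_1-\Theta(x)_1|\le\rho/d$. Looking at first coordinates, any point is therefore within distance one of at most a fraction $2/q+1/\rho+1/d\le1/4$ of the sets $F_\alpha$.

Let $Q_\alpha$ count the queries in the interior of $F_\alpha$, and let $j=\lfloor N/2500\rfloor$. Each such query reveals at most one entry of column $\alpha$, and other queries reveal none. By Lemma A.6, the first $j$ entries revealed in the two experiments can be coupled to agree with probability at least $0.9$. Thus
$$\mathbb P_\alpha(\mathcal A_\alpha)\le\mathbb P_{\rm null}(\mathcal A_\alpha)+\mathbb P_{\rm null}(Q_\alpha>j)+0.1.$$
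Averaging over $\alpha$ gives $0.98\le0.35+2500Q/(JN)$. Hence
$$Q\ge cJN\ge cMN^{1/s}2^h\ge d^{-C}\Phi/\lambda.$$

**Part 2: the instances.** Let $S'=M\vee G$. Define $\eta(t)=t/\rho$ if $G\ge M$, and $\eta(t)=\rho^{-1}\int_0^t(|t'|\wedge1)\,dt'$ otherwise. Fix a smooth even function $\kappa$ with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. For a large constant $C_5$, set $e^{E'}=1/(C_5\rho^2\lambda)$, so that $0\le E'\le d$. Consider
$$f_i(x)=(|x_1|-\rho)_+^2+E'\kappa(x_1/\rho)-\theta v_i\eta(x_1)+\textstyle\sum_{j\ge2}x_j^2/2.$$
Here $0<\theta\le1$, and $v$ is a uniform permutation of $v^0$ or $v^1$, with $\theta\|v_i\|_{L^p}\le2S'$.

If $G\ge M$, the term containing $v_i$ is linear, with gradient at most $2G/\rho$ in $L^p$. Otherwise its gradient vanishes at zero and its $L^p$ smoothness is at most $2M/\rho$. So Assumption 3.1 holds. Assumption 3.2 holds with offset $(\rho+1)^2+CE'$.

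Call the two targets $\pi^0$ and $\pi^1$. Each first marginal is a perturbation, of oscillation at most $E'+1$, of a log-concave law with variance $O(\rho^2)$. Therefore $\lambda_*\ge\lambda$. Both targets give mass at most $C\rho^2\lambda$ to $\{|x_1|\le\rho/4\}$.

**Part 2: the data bound.** Let $\varphi(x)=\mathrm{clip}_1(8x_1/\rho)$. Then
$$|\varphi(x)-\varphi(y)|\le\frac8\rho\|x-y\|\,\mathbf 1\{|x_1|\le\rho/4\}+\frac{128}{\rho^2}\|x-y\|^2.$$
By Cauchy–Schwarz, a $\mathcal W_2$ error of $\epsilon$ changes the mean of $\varphi$ by at most $C\delta$. By symmetry,
$$\mathbb E_{\pi^0}\varphi=0,\qquad\mathbb E_{\pi^1}\varphi=\frac{\mathbb E_{\pi^0}[\varphi\sinh(\theta\eta)]}{\mathbb E_{\pi^0}\cosh(\theta\eta)}\ge c\theta.$$
For the last bound, the denominator is at most $C$ and $\varphi\eta\ge0$ everywhere. Moreover $\varphi\eta\ge1/4$ on $\{|x_1|\ge\rho/2\}$, which has $\pi^0$-mass at least $1/2$.

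Put $\theta_0=C_6\delta\le1$, with $C_6$ large. For $\theta\ge\theta_0$, the two output laws must be at least $c\theta$ apart in total variation. If the algorithm reads at most $j$ components, it follows that $\mathrm{TV}_j\ge c\theta$. We make two choices.

- In Lemma A.6(b), take $N=n\wedge S'^2$ and $\theta=1$. This gives $j\ge c(n\wedge S^2)$, which settles $p=\infty$.
- For $p<\infty$, take $N=n\wedge(S'/\theta_0)^{p/(p-1)}$ and $\theta=1\wedge S'N^{1/p-1}\ge\theta_0$ in Lemma A.6(a). This gives $j\ge c\theta N$. If $N=n$, then $\theta N=n\wedge S'n^{1/p}$. Otherwise $\theta N=S'(S'/\theta_0)^{1/(p-1)}$.

Together these give $j\ge\Psi/C$. ∎

### A.3 Proof of Proposition 3.6

Write $\mathcal E(\varphi)=\int\|\nabla\varphi\|^2d\pi$, and let $\varphi\in C^2$ be Lipschitz. Run (1.2) in stationarity. The martingale
$$\int_0^t\big\langle\nabla\varphi(X_r),\,dV_r+\gamma V_r\,dr+u\nabla f(X_r)\,dr\big\rangle$$
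has second moment $2\gamma ut\,\mathcal E(\varphi)$. The reversed process $(X_{t-r},-V_{t-r})$ has the same law as the forward one. Its martingale is the same expression with the sign of $\gamma$ flipped, because $\nabla\varphi(X_r)$ has finite variation. The two martingales differ by $2\gamma(\varphi(X_t)-\varphi(X_0))$, so
$$\mathbb E(\varphi(X_t)-\varphi(X_0))^2\le2ut\,\mathcal E(\varphi)/\gamma.$$
The law of total variance, conditional on $(X_0,V_0)$, and (3.1) now give
$$\mathrm{Var}_\pi\varphi\le2ut\,\mathcal E(\varphi)/\gamma+\mathrm{Lip}(\varphi)^2\Gamma^2e^{-2\mu_*t}.\tag{A.2}$$

Assume $\lambda_*<1$. Choose a smooth $\varphi_0$, constant outside a compact set, with mean zero, variance one and $\mathcal E(\varphi_0)\le2\lambda_*$. Integration by parts and dissipativeness give
$$\int(\|x\|^2-D)\varphi_0^2\,d\pi\le2\int\varphi_0\langle x,\nabla\varphi_0\rangle\,d\pi.$$
By Young's inequality, $\int\|x\|^2\varphi_0^2\,d\pi\le2D+8$. Thus $w=\mathcal W_2(\varphi_0^2\pi,\pi)\le C\sqrt D$. Since $\nabla^2f\succeq-M\,\mathrm{Id}$, the HWI inequality [20] yields
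$$\int\varphi_0^2\log\varphi_0^2\,d\pi\le2w\sqrt{\mathcal E(\varphi_0)}+Mw^2/2\le CMD.$$
Clipping $\varphi_0$ at $e^{C'MD}$, for a large constant $C'$, therefore gives a function $\varphi_1$ with $\|\varphi_1-\varphi_0\|_{L^2(\pi)}\le1/4$.

Let $P_r$ be the overdamped Langevin semigroup, and set $\varphi=P_r\varphi_1$ with $r=1/(32M)$. The spectral theorem gives $\mathcal E(\varphi)\le2\lambda_*$ and $\|\varphi-\varphi_1\|_{L^2(\pi)}^2\le r\mathcal E(\varphi_1)\le1/16$. Hence $\mathrm{Var}_\pi\varphi\ge1/4$.

The reverse Poincaré inequality $M^{-1}(1-e^{-2Mr})\|\nabla P_rg\|^2\le P_r(g^2)$ [21, Theorem 4.7.2] gives $\mathrm{Lip}(\varphi)\le e^{CMD}$. Choose $t=C\mu_*^{-1}(MD+\log(1+\Gamma))$ so that the last term of (A.2) is at most $1/8$. Then $1/8\le4ut\lambda_*/\gamma$, as required. ∎

## B Proof of technical lemmas

### B.1 Proof of Lemma A.1

Suppose independent centered variables are bounded by $1/L$ and have total variance at most $1/L^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, their sum $Y$ satisfies $\mathbb Ee^{\pm LY}\le e$. This gives the claimed tail. We check these two conditions for each type of design.

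*Clipped design.* If $\tau=An^{1/p}$, clipping never occurs. Otherwise the bias is at most $A^p/\tau^{p-1}=\beta$. The clipped second moment is at most $A^2$ when $p\ge2$. When $p<2$ it is at most $A^p\tau^{2-p}$, which equals $\beta\tau$ or $\tau^2/n$ and so is at most $\tau$. The sample size now ensures both conditions.

*Stratified design.* The estimate is unbiased. Up to a deterministic shift, it is the sum of the independent variables
$$Y_{ij}=\big(\xi(i,t_{ij})-\xi(i,j/J)\big)/(nJ).$$
Put $w=A'n^{1/s-1}/J\le1/(2L)$. The hypothesis, used in $L^s$, gives
$$|Y_{ij}|\le w,\qquad\textstyle\sum_{i,j}\mathbb E|Y_{ij}|^s\le n^{1-s}A'^sJ^{1-2s}\le w^s.$$
Hence $\sum\mathbb EY_{ij}^2\le w^2$, and both conditions hold after centering.

The size bounds for the clipped design are immediate. The stratified design has at most $n+2LA'n^{1/s}$ pairs, and $A'n^{1/s}\le n$ whenever $A'^{1/(s-1)}\le n^{1/s}$. ∎

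### B.2 Proof of Lemma A.2

The moment bound follows from $\int\langle\nabla f,x\rangle\,d\pi=d$. A minimizer of $f$ has norm at most $\sqrt b$, so $\|\nabla f(x)\|\le M(\|x\|+\sqrt b)$. On the ball of radius $r_0$ this is at most $3MR\sqrt d$, which proves the oscillation bound.

Write $f(x)=\int_0^1\langle\nabla f(tx),x\rangle\,dt$. Use the gradient bound for $t\le1/(4M)$ and dissipativeness for larger $t$. This gives
$$f(x)\ge\tfrac{15}{32}\|x\|^2-b\log(4M)-\tfrac1{16}\|x\|^2-\tfrac14\sqrt b\,\|x\|\ge\tfrac14\|x\|^2-b\log(5M).$$
Thus $a^d/e\le\int e^{-f}\le C^d(5M)^b$.

Put $\Xi'=\Xi+D\log C_1$. With constants independent of $C_1$, the four logarithms are at most $C\Xi'$, and $\omega\le\exp(-R^2/32+C\Xi')$. Since $R^2=C_1^2\Xi$, a large $C_1$ gives $TU^2\omega\le\zeta^2$. ∎

### B.3 Proof of Lemma A.3

Replace every estimate in (2.1) by the exact mean. The sum telescopes to $f(y_H)+\langle\nabla f(y_H),z-y_H\rangle$, which is within $Mr_H^2/2\le1/2$ of $f(z)$.

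Since $\|\Delta_k\|\le3r_k$, Lemma A.1 applies to each scalar being estimated. There are at most $|\Omega|(H+1)(d+1)$ such scalars, and none depends on the designs. Each has error above $2\beta_0$ with probability at most $6e^{-C_2\Xi}$. By a union bound, all errors are at most $2\beta_0$ with probability at least $1-\zeta$.

Each $\hat f(z)$ combines at most $(H+1)(d+1)$ of these scalars, with coefficients in $[-1,1]$. Its estimation error is therefore at most $1/2$. ∎

### B.4 Proof of Lemma A.4

The walk is reversible, with Dirichlet form
$$\mathcal D(g)=\frac1{4d}\sum_{\text{edges }\{z,z'\}}\big(\hat\pi(z)\wedge\hat\pi(z')\big)\big(g(z)-g(z')\big)^2.$$
By goodness and Lemma A.2, $\hat\pi(z)$ and $a^d\pi(x)$ agree up to universal factors when $\|x-z\|_\infty\le a$.

Given $g:\Omega\to[0,U]$, let $\varphi$ be its multilinear interpolation, extended to $\mathbb R^d$ by projecting onto the convex hull of $\Omega$. For a lattice cube $Q$, let $E_Q$ be $2^{1-d}$ times the sum of the squared increments of $g$ over the edges of $Q$. Each edge belongs to at most $2^{d-1}$ cubes, so $\sum_Q\pi(Q)E_Q\le Cd\,\mathcal D(g)$.

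By Jensen's inequality, the average of $\|\nabla\varphi\|^2$ over $Q$ is at most $E_Q/a^2$. Outside the hull, $\|\nabla\varphi\|^2\le dU^2/a^2$. Hence
$$\int\|\nabla\varphi\|^2d\pi\le Cda^{-2}\big(\mathcal D(g)+U^2\omega\big).$$

The values of $g$ on the vertices of $Q$ have the same mean as $\varphi$ on $Q$. Their variance is at most $E_Q$ by the Efron–Stein inequality. With $\bar\varphi=\mathbb E_\pi\varphi$, it follows that
$$2^{-d}\sum_{z\text{ vertex of }Q}(g(z)-\bar\varphi)^2\le a^{-d}\int_Q(\varphi-\bar\varphi)^2+E_Q.$$
Multiply by $\pi(Q)$ and sum. Interior vertices lie in $2^d$ cubes, and boundary vertices have total $\hat\pi$-mass at most $C\omega$. The Poincaré inequality for $\pi$ then gives, for a universal $C_0$,
$$\mathrm{Var}_{\hat\pi}g\le T\big(\mathcal D(g)+U^2\omega\big).$$

Since $\hat\pi(0)\ge1/U$, the density $h_j$ of $Z_j$ relative to $\hat\pi$ lies in $[0,U]$. Laziness gives
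$$\mathrm{Var}_{\hat\pi}h_{j+1}\le\mathrm{Var}_{\hat\pi}h_j-\mathcal D(h_j)\le(1-1/T)\mathrm{Var}_{\hat\pi}h_j+U^2\omega.$$
Thus $\mathrm{Var}_{\hat\pi}h_K\le Ue^{-K/T}+TU^2\omega\le2\zeta^2$, which implies the claim. ∎

### B.5 Proof of Lemma A.5

We use the forward–backward martingale method of Lyons and Zheng, in the discrete form of [14]. First start the walk from $\hat\pi$, and let $v(z)=\mathbb E[Z_1-Z_0\mid Z_0=z]$. Then
$$2(Z_t-Z_0)=\sum_{j=0}^{t-1}\big(Z_{j+1}-Z_j-v(Z_j)\big)-\sum_{j=1}^t\big(Z_{j-1}-Z_j-v(Z_j)\big)+v(Z_0)-v(Z_t).$$
The first sum is a martingale. By reversibility, the second is a martingale in reversed time. Each coordinate of each increment lies in an interval of length $2a$. For $\sigma\ge1$, the Azuma–Hoeffding inequality gives
$$\mathbb P\big(\|Z_t-Z_0\|_\infty>2\sigma a\sqrt t\big)\le4de^{-\sigma^2/2}.$$
Conditioning on $Z_0=0$ multiplies probabilities by at most $U$. Take $\sigma^2=2\log(4dK^2U/\zeta)\le C\Xi$. With probability at least $1-\zeta$,
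$$\|Z_t-Z_{t'}\|_\infty\le2\sigma a\sqrt{|t-t'|}\qquad\text{for all }t,t'\le K.$$

Fix $k$, and split time into blocks of $\lceil(w_k/(4\sigma a(d+1)))^2\rceil$ consecutive indices. Since $4a\le w_k/(d+1)$, the points visited or proposed in one block have $\ell_\infty$ diameter less than $w_k/(d+1)$.

Two such points that select the same level-$k$ grid lie in the same cube, by the margin in the definition of $y_k$. So $y_k$ takes at most $d+1$ values in a block, and likewise $y_{k-1}$. Each block therefore needs at most $(d+1)^2$ pairs. The number of blocks is $\lesssim1+Ka^2/r_k^2\lesssim1/(\lambda r_k^2)$. ∎

### B.6 Proof of Lemma A.6

For (a), take $v^0=0$. Let $v^1$ have $k=\lceil n/N\rceil$ entries equal to $n/k$ and all others zero. Its norm is $(n/k)^{1-1/p}$, and $\mathrm{TV}_j\le jk/n\le2j/N$.

For (b), let $k=\lceil n/(2\sqrt N)\rceil$. Take binary vectors with $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+k$ ones. Subtract $\lfloor n/2\rfloor/n$ from every entry and multiply by $n/k\le2\sqrt N$. The means are then $0$ and $1$.

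The bound on $\mathrm{TV}_j$ is trivial unless $1\le j\le n/8$. In that range, the conditional probability of drawing a one from the first urn always lies in $[1/4,3/4]$. For the second urn it differs by at most $2k/n\le3/\sqrt N$. Each draw thus contributes at most $48/N$ to the relative entropy. Pinsker's inequality completes the proof. ∎

### B.7 Proof of Lemma A.7

Let $\pi_0\propto e^{-f_0}$. Its normalizing constant is at most $(2\rho+2)^d\le2(2\rho)^d$. Hence $\pi_0(F)\ge1/(11d)$, and the preimage of the core has $\pi_0$-mass at least $1/(22dJ)$. The choice of $E$ gives $\pi(F_\alpha)\ge100/101$.

Write $\varphi_A$ for the Lebesgue average of $\varphi$ over $A$. For convex $A$ and $A'\subset A$, the Payne–Weinberger inequality [22] and Jensen's inequality imply
$$\int_A(\varphi-\varphi_{A'})^2\le\big(1+|A|/|A'|\big)\operatorname{diam}(A)^2\int_A\|\nabla\varphi\|^2.\tag{B.1}$$
Work first on $B$, with weight $w=e^{E\chi_\alpha}$, and let $\bar\varphi$ be the average over the core. We claim that
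$$\int_A(\varphi-\bar\varphi)^2\le Cd^2\rho^22^h\int_A\|\nabla\varphi\|^2\tag{B.2}$$
for every set $A=\{y\in B:w(y)>t\}$ with $0<t<e^E$.

For $t\ge1$, this set is convex, contains the core, and has at most twice its volume. So (B.1) applies directly.

For $t<1$ we have $A=B$. Write the core as $\Sigma\times\Sigma'$, where $\Sigma$ is a square, and put $A'=[-\rho,\rho]^2\times\Sigma'$. Then $|A'|\ge2^{-h-1}|B|$. Join $\Sigma$ to $[-\rho,\rho]^2$ by at most $Cd$ nested squares whose sides at most double at each step.

Apply (B.1) in the plane to the $\Sigma'$-average of $\varphi$. Its means over consecutive squares differ by at most $C(|\Sigma'|^{-1}\int_B\|\nabla\varphi\|^2)^{1/2}$. Therefore
$$|B|(\varphi_{A'}-\bar\varphi)^2\le Cd^2\rho^22^h\int_B\|\nabla\varphi\|^2.$$
Combining this with (B.1) for $A'\subset B$ proves (B.2).

Integrate (B.2) over $t$ and change variables by $\Theta$. For each test function $\varphi$ on $\mathbb R^d$, we obtain a constant $\bar\varphi$ with
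$$\int_F(\varphi-\bar\varphi)^2e^{-f}\le d^C\rho^22^h\int_F\|\nabla\varphi\|^2e^{-f}.$$
Finally, $\pi_0$ has Poincaré constant at most $C\rho^2$, and
$$\pi_0(F)(\mathbb E_{\pi_0}\varphi-\bar\varphi)^2\le2\mathrm{Var}_{\pi_0}\varphi+2\int_F(\varphi-\bar\varphi)^2d\pi_0.$$
It follows that
$$\int(\varphi-\bar\varphi)^2e^{-f_0}\le Cd\Big(\rho^2\int\|\nabla\varphi\|^2e^{-f_0}+\int_F(\varphi-\bar\varphi)^2e^{-f_0}\Big).$$
We have $e^{-f_0}\le e^{-f}$ everywhere, with equality outside $F$. Adding the bounds on $F$ and its complement gives $\mathrm{Var}_\pi\varphi\le d^{C_4}2^h\int\|\nabla\varphi\|^2d\pi$. ∎
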